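# A Direct Analysis of AdaptiveRevision for Asynchronous Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound of McMahan and Streeter for `AdaptiveRevision`, an adaptive gradient method that copes with delays by revising its earlier steps. The original proof passes through two hypothetical algorithms and requires updates to arrive in the order of their reads. We observe that the coefficients before and after an update are both plain gradient steps from a common point. Expanding two squares around this point gives a regret bound in terms of exactly the statistic that sets the learning rate. The argument is self-contained, keeps the leading constant, lowers the additive constant from $2\sqrt2+2$ to $4$, and applies to updates that arrive in any order.

## 1 Introduction

When online gradient descent [2] runs on many machines, a gradient may be applied long after the model that produced it was read. McMahan and Streeter [1] adapted AdaGrad [3, 4] to this situation. Their algorithm, `AdaptiveRevision`, shortens recent steps retroactively whenever its learning rate falls. Its regret depends on the products of gradients that actually overlap in time, and can be far below the worst case. They describe their analysis as indirect, and ask whether its assumption on the order of updates can be removed. We analyze the update rule directly, which shortens the proof and removes that assumption.

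**Problem Setting and Notation** On round $\tau$, a `Reader` fetches a possibly stale model $x_\tau\in\mathbb R^n$, suffers a convex loss $f_\tau(x_\tau)$, and computes $g_\tau\in\partial f_\tau(x_\tau)$. Each coordinate of $g_\tau$ is later applied atomically by an `Updater`. By convexity, the regret against $x^*$ satisfies

$$\sum_\tau \big(f_\tau(x_\tau)-f_\tau(x^*)\big)\le\sum_{i=1}^n\sum_\tau g_{\tau,i}(x_{\tau,i}-x_i^*). \tag{1}$$

We abbreviate $c_1+\dots+c_t$ to $c_{1:t}$, with $c_{1:0}=0$.

**Bounding per-coordinate regret** Following [1], we fix a coordinate and number its updates $t=1,\dots,T$ in the order they are applied. Update $t$ carries a gradient $g_t$ and changes the coefficient from $x_t$ to $x_{t+1}$, starting at $x_1=0$. Its `Reader` saw $x_{r(t)}$, where $1\le r(t)\le t$. The coordinate therefore contributes

$$\text{Regret}=\sum_{t=1}^T g_t(x_{r(t)}-x^*)$$

to the right side of (1). Throughout, $|g_t|\le L$ and the delays satisfy $t-r(t)\le m$. The `InOrder` assumption of [1] says that $r$ is non-decreasing.

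The backward and forward gradient sums are

$$g_t^{\rm bck}=\sum_{s=r(t)}^{t-1}g_s,\qquad g_t^{\rm fwd}=\sum_{k:\ r(k)\le t<k}g_k .$$

Put $G_t^{\rm bck}=g_t^2+2g_tg_t^{\rm bck}$ and $\tilde G^{\rm bck}_{1:t}=\max_{0\le s\le t}G^{\rm bck}_{1:s}$, and define $G_t^{\rm fwd}$ and $\tilde G_{1:t}^{\rm fwd}$ in the same way. Allowing $s=0$ changes nothing under the standing assumption $G_1^{\rm fwd}>0$ of [1].

**Main result and related work** The main theorem of [1] states that, under `InOrder`, `AdaptiveRevision` has

$$\text{Regret}\le 2\sqrt2\,\tilde R\sqrt{\tilde G^{\rm fwd}_{1:T}}+(2\sqrt2+2)\tilde RmL. \tag{2}$$

Here $\tilde R$ is a known upper bound on a radius $R_T$, recalled in Section 2. Theorem 3 below proves (2), with a smaller additive term, for the same algorithm, parameters and radius. It also covers delay patterns that violate `InOrder`.

The proof in [1] bounds the regret of gradient descent by forward sums, whereas the algorithm sets its rates from backward sums. To bridge the two, it tunes a clairvoyant method, `HypFwd`, and transfers the bound to a second one, `HypBack`. It then unrolls `AdaptiveRevision` and compares its loss with that of `HypBack`. Our Lemma 1 produces backward sums at the outset, for the actual algorithm, so neither transfer is needed. In particular, we avoid comparing two rate schedules term by term against the $G_t^{\rm fwd}$, a delicate step because these can be negative.

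The closest later work is that of Joulani et al. [5]. They split delayed regret into undelayed regret and prediction drift, and obtain bounds of a similar form for mirror descent and follow-the-regularized-leader, with projections and without revision. Hsieh et al. [6] treat delayed dual averaging, Flaspohler et al. [7] reduce delay to optimism, and Ryabchenko et al. [8] extend the drift reduction to bandit feedback. These results concern other update rules, and we know of no other proof of (2) for `AdaptiveRevision`.

Several of our ingredients are standard. The squared-distance potential is that of [2], and the square-root summation is that of Auer et al. [9]. Charging losses to an auxiliary sequence and paying for the drift is familiar from [1, 5] and from perturbed iterate analysis [10]. Our handling of running maxima and our count of overlapping pairs are short variants of [1, Corollary 10 and Lemma 5]. What we add is the auxiliary point (4) and its use in Lemma 1. Everything we use is proved below.

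## 2 Algorithms and Analysis

Given rates $\eta_1\ge\dots\ge\eta_T>0$, gradient descent with revision is the rule

$$x_{t+1}=x_t-\eta_tg_t+(\eta_{t-1}-\eta_t)\,g_t^{\rm bck}. \tag{3}$$

Since $g_1^{\rm bck}=0$, the value of $\eta_0$ is immaterial, and we take $\eta_0=\eta_1$. Collecting the terms of (3) by their rate gives two expressions for one point, which we call the *pivot* of update $t$:

$$y_t\equiv x_t+\eta_{t-1}g_t^{\rm bck}=x_{t+1}+\eta_t\,(g_t^{\rm bck}+g_t). \tag{4}$$

Thus $x_t$ and $x_{t+1}$ are both gradient steps from $y_t$. The squares of their two gradients differ by exactly $G_t^{\rm bck}$, which is the reason for the following bound.

**Lemma 1.** *Let $\sigma_1=1/\eta_1$ and $\sigma_t=1/\eta_t-1/\eta_{t-1}$ for $t>1$. For every $x^*\in\mathbb R$, rule (3) satisfies*

$$\text{Regret}\le\frac{2R_T^2}{\eta_T}+\frac12\sum_{t=1}^T\eta_tG_t^{\rm bck}+\eta_1m^2L^2,\qquad\text{where}\quad(2R_T)^2\equiv\eta_T\sum_{t=1}^T\sigma_t(y_t-x^*)^2 .$$

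*Proof.* We first bound the regret of the pivots. Let $\Phi_0=0$ and $\Phi_t=(x_{t+1}-x^*)^2/\eta_t$ for $t\ge1$, and write $w_t=y_t-x^*$. For $t>1$, (4) gives

$$\begin{aligned}
\Phi_t&=w_t^2/\eta_t-2w_t(g_t^{\rm bck}+g_t)+\eta_t(g_t^{\rm bck}+g_t)^2,\\
\Phi_{t-1}&=w_t^2/\eta_{t-1}-2w_tg_t^{\rm bck}+\eta_{t-1}(g_t^{\rm bck})^2 .
\end{aligned}$$

Subtracting and using $\eta_{t-1}\ge\eta_t$,

$$\Phi_t-\Phi_{t-1}\le\sigma_tw_t^2-2g_tw_t+\eta_tG_t^{\rm bck}.$$

For $t=1$ this holds with equality, because $g_1^{\rm bck}=0$. Summing over $t$ and using $\Phi_T\ge0$,

$$\sum_{t=1}^T g_t(y_t-x^*)\le\frac{2R_T^2}{\eta_T}+\frac12\sum_{t=1}^T\eta_tG_t^{\rm bck}. \tag{5}$$

It remains to compare $y_t$ with the point $x_{r(t)}$ that was played. Let $h_t=g_{1:r(t)-1}$ be the gradient sum at the time of the read, so that $g_t^{\rm bck}=g_{1:t-1}-h_t$. Fix $t$ and put

$$p_s=x_s+\eta_{s-1}(g_{1:s-1}-h_t).$$

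Then $p_{r(t)}=x_{r(t)}$ and $p_t=y_t$. By (4), $p_s=y_s+\eta_{s-1}(h_s-h_t)$ and $p_{s+1}=y_s+\eta_s(h_s-h_t)$, so

$$x_{r(t)}-y_t=\sum_{s=r(t)}^{t-1}(\eta_{s-1}-\eta_s)(h_s-h_t). \tag{6}$$

In each term, both $r(s)$ and $r(t)$ lie in $[s-m,s]$, so $|h_s-h_t|\le mL$. A given $s$ occurs only when $s<t\le s+m$. Hence

$$\sum_{t=1}^Tg_t(x_{r(t)}-y_t)\le m^2L^2\sum_{s=1}^T(\eta_{s-1}-\eta_s)\le\eta_1m^2L^2 .$$

Adding this to (5) proves the lemma. $\square$

**The radius** The next lemma plays no part in bounding the regret. It checks that our hypothesis $R_T\le\tilde R$ is the one behind (2).

In [1], the radius is defined for runs of plain gradient descent. The proof of (2) uses it for the `HypBack` sequence

$$\hat x_1=0,\qquad \hat x_{s+1}=\hat x_s-\hat\eta_sg_s,\qquad\text{where}\quad\hat\eta_s=\eta_{o(s)},\quad o(s)=\max\{t: r(t)\le s\}.$$

With $\hat\sigma_s$ determined by $\hat\sigma_{1:s}=1/\hat\eta_s$, that radius $\hat R_T$ is given by $(2\hat R_T)^2=\hat\eta_T\sum_{s=1}^T\hat\sigma_s(\hat x_s-x^*)^2$.

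**Lemma 2.** *Under `InOrder`, $y_t=\hat x_{r(t)}$ for all $t$, and $R_T=\hat R_T$.*

*Proof.* Since $r$ is non-decreasing, $o(s)=t$ whenever $r(t)\le s<r(t+1)$. So (4) gives

$$y_{t+1}-y_t=-\eta_t(h_{t+1}-h_t)=\hat x_{r(t+1)}-\hat x_{r(t)}.$$

As $y_1=\hat x_1=0$, the first claim follows. Next, with $o(0)=0$, we have $r(t)=s$ exactly when $o(s-1)<t\le o(s)$. The $\sigma_t$ in this range sum to $\hat\sigma_s$, and $\hat\eta_T=\eta_T$. Grouping the terms of $(2R_T)^2$ by the value of $r(t)$ therefore gives $(2\hat R_T)^2$. $\square$

**Algorithm `AdaptiveRevision`** The algorithm is rule (3) with the rates

$$\eta_t=\alpha/\sqrt{z_t},\qquad z_t=G_0+\tilde G^{\rm bck}_{1:t}.$$

This is Algorithm 1 of [1] with its two learning-rate accumulators started at $G_0$. If $G_0=0$, we assume $g_1\ne0$, as [1] does, so that the rates are finite.

**Theorem 3.** *Let $|g_t|\le L$, and let the delays be at most $m$, with updates arriving in any order. Run `AdaptiveRevision` with $G_0=m^2L^2$ and $\alpha=\sqrt2\tilde R$. Then for every $x^*$ with $R_T\le\tilde R$,*

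$$\text{Regret}\le2\sqrt2\,\tilde R\sqrt{\tilde G^{\rm bck}_{1:T}+m^2L^2}\le2\sqrt2\,\tilde R\sqrt{\tilde G^{\rm fwd}_{1:T}}+4\tilde RmL .$$

*If these hypotheses hold in each of $n$ coordinates, and coordinate $i$ receives $T_i$ updates, the regret on the convex losses is at most*

$$2\sqrt2\,\tilde R\sum_{i=1}^n\sqrt{\tilde G^{\rm fwd}_{1:T_i,\,i}}+4n\tilde RmL .$$

*Proof.* Set $\eta_{T+1}=0$ and sum by parts. Since $G^{\rm bck}_{1:t}\le z_t-z_0$ and the rates are non-increasing,

$$\sum_{t=1}^T\eta_tG_t^{\rm bck}=\sum_{t=1}^T(\eta_t-\eta_{t+1})G_{1:t}^{\rm bck}\le\sum_{t=1}^T\eta_t(z_t-z_{t-1})\le2\alpha(\sqrt{z_T}-mL).$$

The last step telescopes $(z_t-z_{t-1})/\sqrt{z_t}\le2(\sqrt{z_t}-\sqrt{z_{t-1}})$. Also $\eta_1m^2L^2\le\alpha mL$, so the terms in $mL$ cancel in Lemma 1, leaving

$$\text{Regret}\le\big(2R_T^2/\alpha+\alpha\big)\sqrt{z_T}. \tag{7}$$

With $R_T\le\tilde R$ and $\alpha=\sqrt2\tilde R$, this gives the first inequality.

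For the second, call $(s,k)$ *overlapping* if $r(k)\le s<k$. Apart from squares, $G^{\rm bck}_{1:t}$ sums $2g_sg_k$ over the overlapping pairs with $k\le t$, and $G^{\rm fwd}_{1:t-1}$ sums it over those with $s<t$. Overlapping pairs have $k-s\le m$, so at most $m(m-1)/2$ of them have $s<t<k$. For $m\ge1$, then,

$$G^{\rm bck}_{1:t}-G^{\rm fwd}_{1:t-1}=g_t^2-2\sum_{s,k:\ r(k)\le s<t<k}g_sg_k\le\big(1+m(m-1)\big)L^2\le m^2L^2 .$$

For $m=0$ the backward and forward sums coincide. In both cases $z_T\le\tilde G^{\rm fwd}_{1:T}+2m^2L^2$, and $\sqrt{a+b}\le\sqrt a+\sqrt b$ gives the second inequality. The $n$-dimensional bound follows from (1). $\square$

Since $4<2\sqrt2+2$, Theorem 3 and Lemma 2 give (2) and its sum over coordinates. The display for that sum in [1] misprints an index and omits the running maximum. Appendix A shows that both need correcting.

One may prefer to measure the radius at the stored coefficients, with $x_t$ in place of $y_t$. Suppose that radius is at most $\tilde R$. Since $|y_t-x_t|\le\eta_1mL\le\alpha$, the triangle inequality gives $2R_T\le(2+\sqrt2)\tilde R$. By (7), the bounds of Theorem 3 then hold with an extra factor of $2$.

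## 3 Conclusions and Future Work

Seen from the pivot, a revision replaces one gradient step by another, and $G_t^{\rm bck}$ is the resulting difference of squares. This explains the learning rate of `AdaptiveRevision` and reduces its analysis to the usual AdaGrad calculation together with the identity (6). It also shows that the algorithm does not need `InOrder`. As in [1], the radius depends on the trajectory because there is no projection. It would be interesting to find a projected form of (3) that retains a pivot.

## A The Form of the $n$-Dimensional Bound

This appendix is not used in the proof. The $n$-dimensional display in [1, Theorem 3] is presented as the sum of (2) over coordinates. However, it has $g_{s,i}g_{s,i}$ where $g_{t,i}g_{s,i}$ is meant, and it uses the final sum in place of the running maximum. We show that it fails both with the index corrected and as printed. In both examples $n=L=1$, $x^*=0$, the losses are linear, and `InOrder` holds.

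**The maximum is needed** Take $m=1$, $T=2N$ with $N$ even, and $g_t=(-1)^t$. Let $r(t)=t$ for $t\le N$ and $r(t)=t-1$ afterwards. Then $G_t^{\rm bck}$ is $1$ in the first half and $-1$ in the second. Hence $G^{\rm fwd}_{1:T}=G^{\rm bck}_{1:T}=0$ and $\eta_t=\alpha/\sqrt{1+\min(t,N)}$.

Every revision term vanishes, and $y_t=x_{r(t)}\in[0,\eta_1]=[0,\tilde R]$, so $R_T\le\tilde R$. Pairing consecutive rounds gives

$$\text{Regret}=\sum_{t<N,\ t\text{ odd}}(\eta_t-\eta_N)\sim\tfrac12\alpha\sqrt N .$$

With $G^{\rm fwd}_{1:T}$ in place of $\tilde G^{\rm fwd}_{1:T}$, the bound would be independent of $N$.

**The index is a misprint** Take an even number $J$ of minibatches of size $m+1$, each read in full and then applied. Let the $j$th gradient of batch $k$ be $(-1)^k/(2j-1)$, and put $H=\sum_{j=1}^{m+1}1/(2j-1)$.

By (6), every pivot in a batch equals the point played in that batch. By (4), batch $k$ moves this point by $(-1)^{k+1}\alpha H/\sqrt{m^2+kH^2}$. So all pivots lie in $[0,\alpha]$, we have $R_T\le\tilde R$, and $\text{Regret}\sim\alpha H\sqrt J$ as $J\to\infty$. Read literally, the printed expression under the square root equals $JH$, giving the bound $2\alpha\sqrt{JH}+O(1)$. This fails once $m$ is large enough that $H>4$.
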